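# Multi-product dynamic pricing with common random numbers: d + 1 price experiments are necessary and sufficient for square-root regret

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic pricing with demand learning; Common random numbers; Multimodal revenue; Sperner's lemma; Revenue management

**Abstract.** A seller learns the prices of $d$ products from customer choices, with no concavity, unimodality or parametric assumption. Price experiments use common random numbers: each customer responds to $k$ price vectors, and all of them count toward regret. For valuations with bounded densities, we prove that regret $T^{1/2+o(1)}$ over $T$ periods is attainable if and only if $k\ge d+1$. For $k\le d$, every policy has worst-case regret $\Omega(T^{(2d+1-k)/(3d+1-k)})$. The upper bound comes from an exact identity of Sperner type, which recovers demand on any set of candidate prices without posting a price outside that set. With $(d+1)(d+2)$ prices per customer, square-root regret holds, up to logarithms, for every valuation distribution. We also determine the optimal offline rate for every $k\le d+1$ and treat changing demand and limited inventory.

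## 1. Introduction

A seller who does not know demand must experiment with prices, and each experiment costs revenue. For several products, two nonparametric designs are prominent. The Kiefer–Wolfowitz (KW) policy of Hong, Li, and Luo (2020) tries $d+1$ price vectors per iteration. The simultaneous perturbation (SPSA) policy of Yang, Zhang, Hu, and Hu (2024) tries two. Both have regret $O(\sqrt T)$ under a condition close to strong concavity of revenue.

That condition is fragile. A market with two customer segments can already have several revenue peaks. For a single product with Lipschitz revenue, the optimal regret rises to order $T^{2/3}$. For $d$ products, a generic Lipschitz bandit policy gives about $T^{(d+1)/(d+2)}$.

Yang et al. (2024) leave two matters open. They ask whether multimodal revenue can be handled. They also propose running the experiments of one iteration with *common random numbers* (CRN), so that only the price changes, and they evaluate this device numerically.

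We show that the second matter answers the first. CRN can replace concavity altogether, provided that enough experiments share each customer. The number needed is exactly the KW number $d+1$. Our contributions are as follows.

- **Sufficiency.** With $d+1$ prices per customer, an explicit policy has regret $O(\sqrt T\log^{d+1/2}T)$. Valuations need only have bounded densities. They may be correlated across products, and their distribution may change over time.
- **Necessity.** With $k\le d$ prices per customer, the regret exponent is at least $(2d+1-k)/(3d+1-k)>1/2$. Any two-price design therefore loses order $T^{3/5}$ or more as soon as there are two products.
- **No distributional assumption.** With $(d+1)(d+2)$ prices per customer, regret is $\sqrt T$ up to logarithms for every stationary valuation distribution.
- **The value of each additional experiment.** Offline, the optimal error after $N$ customers is $N^{-d/(3d+1-k)}$ up to logarithms, for every $k\le d+1$.

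Section 2 discusses earlier work. Section 3 gives the model and the policy, Section 4 the main theorems, and Section 5 the extensions. Section 6 concludes. The proofs are in the appendices.

## 2. Related literature

Kleinberg and Leighton (2003) established the $T^{2/3}$ barrier for posted prices. Wang, Chen, and Simchi-Levi (2021) treat smooth multimodal revenue, and Kleinberg, Slivkins, and Upfal (2008) treat Lipschitz bandits. Recent nonparametric multi-product guarantees retain concavity, either in prices (Yang, Xu, Hu, & Hu, 2026) or in demand rates (Miao & Wang, 2024). If entire valuations are observed, square-root rates follow from uniform convergence (Morgenstern & Roughgarden, 2016).

The closest work is by Dai, Lin, and Slivkins (2026). For one product, they show that two choices are essentially as good as full feedback. Their protocol uses menus, but we regard the phenomenon for $d=1$ as theirs. We know of no earlier multi-product result that obtains square-root regret from a fixed number of choices per customer without a shape or parametric restriction.

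CRN is classical in stochastic approximation (Kleinman, Spall, & Naiman, 1999). In online learning it appears as multi-point feedback (Agarwal, Dekel, & Xiao, 2010), where losses are convex and Lipschitz. A customer's payment is discontinuous in price, so that theory does not apply here.

We borrow several tools. Our identity uses the oriented form of Sperner's lemma (Brown & Cairns, 1961), the triangulation of Kuhn (1960), and simplices of varying dimension as in van der Laan and Talman (1979). Labeling prices by choices is familiar from fair division (Su, 1999). Exponential weights with an optimistic correction come from Auer, Cesa-Bianchi, Freund, and Schapire (2002). Multiscale importance weighting appears in Cesa-Bianchi, Gaillard, Gentile, and Gerchinovitz (2017). The new step is to apply Sperner's lemma to a cube of *resolution levels* and to use the signed count as a demand estimator.

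## 3. Sperner pricing policy for dynamic pricing with common random numbers

### 3.1. Basic model

The alternatives are the products $1,\dots,d$ and the no-purchase option $0$. A customer has valuations $v\in\mathbb R^d$, and we put $v_0=p_0=0$. At prices $p\in[0,1]^d$ she chooses

$$M(p,v)=\arg\max_{0\le j\le d}\,(v_j-p_j),$$

with ties going to the smallest index.

The horizon consists of $N$ stages of $k$ periods each, so $T=kN$. In stage $n$, a valuation $v_n$ is drawn from an unknown distribution $\mu_n$, independently of the past. The distributions are fixed in advance. CRN means that the same $v_n$ is used in all $k$ periods of the stage. This describes a simulator run with a common seed, or a myopic repeat customer with stable tastes.

In period $s$ of stage $n$, the seller posts $p_{n,s}$, observes the choice, and collects the payment. A policy may randomize and may use all earlier observations, including those of the current stage. Define

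$$D_{n,i}(p)=\mathsf P\{M(p,v_n)=i\},\qquad f_n(p)=\sum_{i=1}^d p_iD_{n,i}(p).$$

The regret of a policy $\Psi$ is

$$R(T,\Psi)=k\sup_{p\in[0,1]^d}\sum_{n=1}^N f_n(p)-\mathsf E\sum_{n=1}^N\sum_{s=1}^k f_n(p_{n,s}). \tag{1}$$

Our policies fix all prices of a stage in advance, so for them the last term is the expected revenue collected. The market is *stationary* if all $\mu_n$ are equal, and we then drop the index $n$.

Constants $c,C$ depend only on $d$ and $k$. The notation $\tilde O$ hides powers of $\log T$ and fixed model parameters.

### 3.2. Algorithm description

For a pair $e=\{i,j\}$ of alternatives with $i<j$, write $x_e(p)=p_i-p_j$, and likewise $x_e(v)$. Revealed preference gives

$$M(p,v)=i,\quad M(p',v)=j\quad\Longrightarrow\quad x_e(v)\text{ lies between }x_e(p)\text{ and }x_e(p'). \tag{2}$$

**Boxes.** Let $\mathcal A$ be a nonempty subset of the grid $[0,1]^d\cap2^{-G}\mathbb Z^d$, and put $L=G+2$. The *level-$l$ intervals* divide $[-2,2)$ into $2^l$ equal half-open pieces.

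A *level vector* $\ell$ assigns a level $\ell_e\in\{0,\dots,L\}$ to each pair, and $|\ell|=\sum_e\ell_e$. A *box* of level $\ell$ specifies one level-$\ell_e$ interval for each pair $e$. Its members are the prices $a\in\mathcal A$ whose differences $x_e(a)$ lie in these intervals. Let $B_\ell(a)$ be the box of level $\ell$ containing $a$. If $\ell_e=L$, then $x_e$ is constant on the box.

**Ladders.** A *ladder* $\sigma=(i;\ell;j_1,\dots,j_r)$, with $0\le r\le d$, consists of

- a product $i$;
- distinct alternatives $j_1,\dots,j_r$, all different from $i$;
- a level vector $\ell$ that is at most $L-1$ on the pairs $\{i,j_s\}$ and zero on all other pairs.

Its vertices are $\ell^0=\ell,\ell^1,\dots,\ell^r$, where $\ell^s$ is obtained from $\ell^{s-1}$ by raising the level of $\{i,j_s\}$ by one. Write $B_\sigma(a)=B_{\ell^r}(a)$.

If $(y_0,\dots,y_r)$ is a permutation of $(j_1,\dots,j_r,i)$, let $\operatorname{sgn}_\sigma(y_0,\dots,y_r)$ be the sign of that permutation. Otherwise let it be zero.

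Let $\Sigma_i$ be the set of ladders for product $i$. The total number $S$ of ladders is at most $3d\cdot d!\,L^d$.

The policy takes as input the density bound $\rho$ of Assumption A1 below.

**Sperner pricing policy: $\Psi^{\mathrm{Sp}}$** (for $k\ge d+1$)

**Step 0: Initialization.** Let $G=\lceil\log_2N\rceil$, let $\mathcal A$ be the whole grid, and let $q_1$ be uniform on $\mathcal A$. Set

$$W=8^d\rho,\qquad \eta=\sqrt{\frac{\ln|\mathcal A|}{8WS^2N}},\qquad \gamma=2\eta S,\qquad u_\sigma=\min\{1,\,4^d\rho\,2^{-|\ell|}\}.$$

Repeat Steps 1 and 2 for $n=1,\dots,N$.

**Step 1: Price Experimentation.**

- Draw a uniformly random ladder $\sigma=(i;\ell;j_1,\dots,j_r)$ and, independently, $X\sim q_n$.
- For $s=0,\dots,r$, independently draw $P^s$ from $q_n$ conditioned on $B_{\ell^s}(X)$.
- Post $P^0,\dots,P^r$, and post $X$ in the remaining periods of the stage.
- Record $Z=\operatorname{sgn}_\sigma\big(M(P^0,v_n),\dots,M(P^r,v_n)\big)$.

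**Step 2: Price Updating.** With $B=B_\sigma(X)$, compute for each $a\in\mathcal A$

$$\hat g_n(a)=\frac{S\,a_i\,Z}{q_n(B)}\,\mathbf 1\{a\in B,\ q_n(B)\ge\gamma\},\qquad \theta_n(a)=\sum_{\sigma'}u_{\sigma'}\mathbf 1\{q_n(B_{\sigma'}(a))<\gamma\}.$$

Set $q_{n+1}(a)\propto q_n(a)\exp\{\eta(\hat g_n(a)+\theta_n(a))\}$.

Two features drive the analysis. First, every posted price has marginal distribution $q_n$, so experimenting costs nothing beyond playing $q_n$. Second, $Z$ is nonzero only if the customer makes a different choice at each $P^s$. By (2), this confines her valuation to a small region, which offsets the large number of fine boxes.

## 4. Finite-time regret analysis

**Assumption.**

**A1 (Bounded densities).** *There is $\rho\ge1$ such that, under each $\mu_n$, the vector $(v_i-v_j)_{j\in J}$ has a density bounded by $\rho$, for every alternative $i$ and every nonempty set $J$ of other alternatives.*

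A1 holds for any bounded density with bounded support. It also holds for multinomial logit, nonsingular probit, and finite mixtures of these, where each segment has its own price coefficient. It places no limit on the number of revenue peaks.

The following identity is deterministic and does not need A1.

**Proposition 1.** *Let $\mathcal A$ be any nonempty subset of the grid. Fix a product $i$, a price $a\in\mathcal A$ and a valuation $v$. For each level vector $\ell$, choose any $b(\ell)\in B_\ell(a)$. Then*

$$\mathbf 1\{M(a,v)=i\}=\sum_{\sigma\in\Sigma_i}\operatorname{sgn}_\sigma\big(M(b(\ell^0),v),\dots,M(b(\ell^r),v)\big). \tag{3}$$

**Proof.** Given in Appendix A. □

The freedom to choose $b(\ell)$ is the point of (3). Ordinary finite differences require prices at prescribed corners, and those prices may earn little. Identity (3) can be evaluated at whichever prices the seller already favors.

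**Theorem 1.** *Assume A1 and $k\ge d+1$. Then, for all $N\ge1$,*

$$R(T,\Psi^{\mathrm{Sp}})\le C\sqrt{\rho T}\,(\log T)^{d+1/2}.$$

**Proof.** Given in Appendix B. □

**Theorem 2.** *For each $d$ there is a constant $\rho_d$ with the following property. Let $k\ge1$ and $\bar k=\min\{k,d+1\}$. For all large $T$ and every policy $\Psi$, some stationary market satisfies A1 with $\rho=\rho_d$ and has*

$$R(T,\Psi)\ge c\,T^{(2d+1-\bar k)/(3d+1-\bar k)}.$$

**Proof.** Given in Appendix C. □

The two theorems locate the threshold exactly.

**Corollary 1.** *Fix $d$, $k$ and $\rho\ge\rho_d$. The minimax regret under A1 is $T^{1/2+o(1)}$ if and only if $k\ge d+1$. This holds with or without stationarity.*

**Remark 1.** For $k=2$, the exponent in Theorem 2 is $(2d-1)/(3d-1)$, which tends to $2/3$. Thus the ability of SPSA to reach $\sqrt T$ with two experiments in every dimension depends on its assumptions about revenue. With $k\le d$ prices, some alternative is never chosen by the current customer, and her valuation for it is bounded on one side only. This is the source of the lower bound.

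**Remark 2.** The results concern fixed $d$. The constants and logarithmic factors grow quickly with $d$, and the policy stores $O(T^d)$ weights. We do not claim that it is practical for large assortments.

## 5. Extensions

### 5.1. Arbitrary valuation distributions

A1 tells the seller in advance that fine boxes contain few customers. Without it, she must find the heavily populated boxes while posting only good prices. A larger, but still fixed, number of coupled experiments makes this possible.

**Theorem 3.** *Let $k=(d+1)(d+2)$. There is a policy with regret at most $C\sqrt T(\log T)^C$ in every stationary market.*

**Proof.** Given in Appendix D. □

The same proof covers item pricing for customers with arbitrary valuations over *bundles* of $d$ goods, with $k=2^d(2^d+1)$. Complements and substitutes are then both allowed.

### 5.2. Offline optimization

In simulation optimization only the final recommendation matters. Suppose that the market is stationary and that each of $N$ customers may be tested at $k$ prices in $[0,2]^d$. The seller then recommends $\hat p\in[0,1]^d$.

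**Theorem 4.** *Let $1\le k\le d+1$ and $\rho\ge\rho_d$. Under A1, the minimax value of $\sup_{p\in[0,1]^d}f(p)-\mathsf Ef(\hat p)$ is $N^{-d/(3d+1-k)}$, up to constant and logarithmic factors.*

**Proof.** Given in Appendix E. □

Accuracy $\epsilon$ therefore takes about $\epsilon^{-3+(k-1)/d}$ customers. Each additional coupled price saves a factor $\epsilon^{-1/d}$, until $k=d+1$. The design used here may post poor prices. Running it and then committing gives only $\tilde O(T^{2/3})$ regret at $k=d+1$, which is why Theorem 1 needs Proposition 1.

### 5.3. Non-stationary demand and finite inventory

Both extensions considered by Yang et al. (2024) can now be handled without concavity. Dynamic regret is defined by moving the supremum in (1) inside the sum.

For inventory, let one unit of product $i$ consume the column $A_i$ of a matrix $A\in[0,1]^{m\times d}$. Each resource has capacity $\beta T$, where $0<\beta\le1$. The fluid benchmark is

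$$\mathrm{OPT}=\sup_\pi\Big\{\int f\,d\pi:\ \int AD\,d\pi\le\beta\mathbf 1\Big\},$$

where $\pi$ ranges over distributions on $[0,1]^d$.

**Proposition 2.** *Assume A1 and $k=d+1$.*

*(a) If $\sum_{n<N}\|f_{n+1}-f_n\|_\infty\le V$ for a known $V\in[1,N]$, some policy has dynamic regret $\tilde O(V^{1/3}T^{2/3})$.*

*(b) If the market is stationary and nobody buys at $p=\mathbf 1$, some policy never exceeds the capacities and has expected revenue at least $T\cdot\mathrm{OPT}-\tilde O(\sqrt T)$.*

**Proof.** Given in Appendix F. □

## 6. Conclusion

Common random numbers change the rate at which a seller can learn. Under bounded densities, $d+1$ coupled price experiments give square-root regret for revenue functions of any shape, and $d$ experiments do not.

Two questions remain open here. For $k\le d$, we match the lower bound offline but do not determine the exact online exponent. For arbitrary distributions, we place the threshold between $d+1$ and $(d+1)(d+2)$ without locating it.

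## Appendix A. Proof of Proposition 1

Only pairs containing $i$ occur, so write $\ell_j$ for $\ell_{\{i,j\}}$. Label each point $\ell$ of the cube $\{0,\dots,L\}^d$ by $y(\ell)=M(b(\ell),v)$.

Let $V$ be the set of alternatives that the customer ranks above $i$ at price $a$. On the face $\ell_j=L$, the comparison between $i$ and $j$ is the same as at $a$. Hence the labeling is *admissible* in the following sense:

> On the face $\ell_j=L$, label $i$ is absent if $j\in V$, and label $j$ is absent if $j\notin V$.

We show that the sum in (3) is the same for all admissible labelings. This suffices. If $V=\emptyset$, the constant labeling $i$ is admissible and gives $1$, from the single ladder with $r=0$. If $j\in V$, the constant labeling $j$ is admissible and gives $0$.

**Step 1: a chain of simplices.** Add an artificial vertex $o_j$, with label $j$, for each $j\ne i$. Let $\varepsilon(z_0,\dots,z_d)$ be the sign of $(z_0,\dots,z_d)$ as a permutation of $(0,\dots,d)$, and zero if an entry repeats.

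For a ladder $\sigma$, list the unused alternatives as $j_{r+1},\dots,j_d$ and define the oriented simplex

$$[\sigma]=\varepsilon(j_1,\dots,j_r,i,j_{r+1},\dots,j_d)\,[\ell^0,\dots,\ell^r,o_{j_{r+1}},\dots,o_{j_d}].$$

This does not depend on the order of the unused alternatives. Put $\Gamma=\sum_{\sigma\in\Sigma_i}[\sigma]$, and define the linear functional

$$\omega_y[w_0,\dots,w_d]=\varepsilon(y(w_0),\dots,y(w_d)).$$

The sum in (3) equals $\omega_y(\Gamma)$.

**Step 2: its boundary.** In $\partial\Gamma$, deleting the vertex in position $s$ carries the sign $(-1)^s$. The following terms cancel in pairs.

1. Deleting $\ell^s$ with $0<s<r$ cancels the same deletion in the ladder with $j_s$ and $j_{s+1}$ exchanged.
2. If $r\ge1$ and $\ell_{j_1}\le L-2$, deleting $\ell^0$ cancels the deletion of the last cube vertex of $(i;\ell^1;j_2,\dots,j_r,j_1)$. The relative sign is $(-1)^r(-1)^{r-1}=-1$. This accounts for all deletions of a last cube vertex with $\ell_{j_r}\ge1$.
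3. If $r\ge1$ and $\ell_{j_r}=0$, deleting $\ell^r$ cancels the deletion of $o_{j_r}$ from $(i;\ell;j_1,\dots,j_{r-1})$. Both deleted vertices can be placed in position $r$, and the two coefficients differ by exchanging $i$ and $j_r$. This accounts for all deletions of artificial vertices.

Two kinds of facets remain. One consists of artificial vertices only. Each of the others has, for some $j$, all its cube vertices on the face $\ell_j=L$, and does not contain $o_j$.

**Step 3: invariance.** Admissibility restricts each vertex separately. It is therefore enough to compare admissible labelings $y,y'$ that differ at a single cube vertex $w$.

For any $d+2$ labels,

$$\sum_{s=0}^{d+1}(-1)^s\varepsilon(z_0,\dots,\widehat{z_s},\dots,z_{d+1})=0. \tag{A.1}$$

Indeed, take the matrix whose columns are the indicator vectors of the labels, and add a first row of ones. It is singular, and (A.1) is the expansion of its determinant along that row.

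Define $\zeta[w_1,\dots,w_d]=\varepsilon(y'(w),y(w_1),\dots,y(w_d))$ if $w$ is one of $w_1,\dots,w_d$, and zero otherwise. Applying (A.1) to $(y'(w),y(w),y(w_1),\dots,y(w_d))$ shows that

$$\omega_y-\omega_{y'}=\zeta\circ\partial$$

on a simplex $[w,w_1,\dots,w_d]$. On simplices not containing $w$, both sides vanish.

Finally, $\zeta$ vanishes on each remaining facet of $\partial\Gamma$. If such a facet contains $w$, then the label forbidden on its face is missing from all $d+1$ arguments of $\varepsilon$. Thus $\omega_y(\Gamma)=\omega_{y'}(\Gamma)$. □

## Appendix B. Proof of Theorem 1

For use in Appendix F, we allow the factor $a_i$ in Step 2 to be replaced by any $c_{n,i}(a)\in[-1,1]$ determined before stage $n$. Put $F_n(a)=\sum_ic_{n,i}(a)D_{n,i}(a)$. We prove that, for each fixed $a\in\mathcal A$,

$$\mathsf E\sum_{n=1}^N\big(F_n(a)-\langle q_n,F_n\rangle\big)\le2S\sqrt{8WN\ln|\mathcal A|}. \tag{B.1}$$

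Let $\mathsf E_n$ denote expectation given the history before stage $n$.

**Bias.** For a ladder $\sigma$ and a nonempty box $B$ of level $\ell^r$, let $z(\sigma,B)=\mathsf E_n[Z\mid\sigma,X\in B]$. Apply (3) with independent $b(\ell)\sim q_n(\cdot\mid B_\ell(a))$ and take expectations:

$$D_{n,i}(a)=\sum_{\sigma\in\Sigma_i}z(\sigma,B_\sigma(a)). \tag{B.2}$$

All of $P^0,\dots,P^r$ lie in $B_\ell(X)$. If $Z\ne0$, then (2) places $x_{\{i,j_s\}}(v_n)$ in the corresponding interval of that box, for every $s$. By A1,

$$\mathsf E_n[\,|Z|\mid\sigma,X\in B]\le u_\sigma. \tag{B.3}$$

The number $K_\sigma$ of boxes of level $\ell^r$ is at most $2^{|\ell|+d}$, so $K_\sigma u_\sigma\le W$.

Now $\mathsf E_n\hat g_n(a)$ is obtained from the expansion of $F_n(a)$ given by (B.2) by omitting the terms with $q_n(B_\sigma(a))<\gamma$. Hence $g_n=\hat g_n+\theta_n$ satisfies

$$F_n\le\mathsf E_ng_n\le F_n+2\theta_n,\qquad \langle q_n,\theta_n\rangle\le\gamma\sum_\sigma K_\sigma u_\sigma\le2\eta WS^2. \tag{B.4}$$

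**Second moment.** By (B.3),

$$\mathsf E_n\langle q_n,\hat g_n^2\rangle\le\sum_\sigma\frac1S\sum_Bq_n(B)\,u_\sigma\,\frac{S^2}{q_n(B)}\le WS^2.$$

Since $\theta_n\le S$, we get $\mathsf E_n\langle q_n,g_n^2\rangle\le4WS^2$.

**Exponential weights.** We have $\ln|\mathcal A|\le d\ln(2N+1)\le2WN$, so $\eta S\le1/2$. Also $|\hat g_n|\le S/\gamma=1/(2\eta)$. Thus $\eta g_n\le1$.

Using $e^x\le1+x+x^2$ for $x\le1$, and telescoping the logarithm of the total weight, we obtain

$$\sum_n\big(g_n(a)-\langle q_n,g_n\rangle\big)\le\frac{\ln|\mathcal A|}{\eta}+\eta\sum_n\langle q_n,g_n^2\rangle.$$

By (B.4), the left side of (B.1) is at most $\ln|\mathcal A|/\eta+8\eta WS^2N$. The choice of $\eta$ gives (B.1).

**Discretization.** By (2) and A1, each $D_{n,i}$ and each $f_n$ is $C\rho$-Lipschitz. Restricting the benchmark to the grid therefore costs at most $C\min\{\rho,N\}\le C\sqrt{\rho N}$.

Given the history, each posted price has distribution $q_n$. Taking $c_{n,i}(a)=a_i$ and multiplying (B.1) by $k$ completes the proof. □

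## Appendix C. Proof of Theorem 2

As in Kleinberg and Leighton (2003), we hide a small peak in a flat revenue function. The main work is to bound what coupled experiments reveal. Put $m=d+1-\bar k$.

**Step 1: a flat market.** Let $v=Y\cdot(U_1,\dots,U_d)$, where $U_1=1$ and $U_2,\dots,U_d$ are independent and uniform on $[1/4,1/2]$. The variable $Y\in[1/8,3]$ is independent of these, with

$$\mathsf P(Y>t)=\frac1{8t}\ \text{ on }[1/8,2],\qquad \mathsf P(Y>t)=\frac{3-t}{16}\ \text{ on }[2,3].$$

Then $t\,\mathsf P(Y>t)\le1/8$ for all $t\ge0$, with equality on $[1/8,2]$. Call this market $\mu^0$, with density $g^0$ and revenue $f^0$.

Fix $U$ and $p$, and put $U_0=0$. As $Y$ runs over the real line, the coefficient $U_j$ of the chosen alternative rises from $0$ to $1$ in finitely many jumps. At a jump point $t$ the customer is indifferent, so her payment rises by $t$ times the jump. Her expected payment is thus a convex combination of numbers $t\,\mathsf P(Y>t)$, and $f^0\le1/8$.

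If $p\in[1/8,1]^d$, she buys nothing for $Y<1/8$ and buys product $1$ for $Y>2$. All jumps then lie in $[1/8,2]$, so $f^0(p)=1/8$.

The density $g^0$ is bounded and has bounded support. It is continuous and positive near $v^\circ=(1/2,3/16,\dots,3/16)$. Put $Q_s=v^\circ+[-sc_0,sc_0]^d$ for $s=1,2$, with $c_0>0$ so small that $Q_2\subset[1/8,1]^d$ and $g^0\ge c_0$ on $Q_2$.

**Step 2: hidden peaks.** Let $e_1,\dots,e_d$ be the unit vectors and $e_0=-\mathbf 1$. Let $\partial_j$ be the derivative along $e_j$. Fix a smooth $\phi$ supported in $(-1/2,1/2)^d$ with $\nabla\phi(0)=e_1$.

For small $h$, place $K\ge(c_0/h)^d$ disjoint open cubes of side $h$ in $Q_1$. For each center $z$, define

$$\phi_z(v)=\kappa h^{d+1}\phi\Big(\frac{v-z}{h}\Big),\qquad g^z=g^0+\partial_0\partial_1\cdots\partial_d\phi_z.$$

For a small constant $\kappa>0$ we have $|g^z-g^0|\le g^0/2$. The added term integrates to zero. So $g^z$ defines a market $\mu^z$ satisfying A1 with some $\rho_d$ independent of $h$.

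Up to a null set, the customers choosing $i$ at $p$ form the cone $\{p-\sum_{j\ne i}t_je_j:t_j\ge0\}$. This parametrization has unit Jacobian. Integrating once in each $t_j$ gives

$$D^z_i(p)=D^0_i(p)+\partial_i\phi_z(p).$$

Hence $f^z(z)\ge1/8+\kappa h^d/8$, while $f^z\le1/8$ outside the cube of $z$.

**Step 3: information in one stage.** Fix any $k$ price vectors and any $k$ choices. Let $E$ be the set of valuations producing these choices, and put $\delta_z=\mu^z(E)-\mu^0(E)$. We claim that

$$\sum_z\delta_z^2\le Ch^{d+m}\mu^0(E). \tag{C.1}$$

Select a set $J$ of $m$ alternatives that are never chosen, and a chosen alternative $i$. Use the coordinates $w_j=v_j-v_i$ for $j\ne i$. This change preserves volume, and $\partial/\partial w_j=\partial_j$.

Write $w=(w',w_J)$. Each inequality defining $E$ either involves only $w'$, or bounds one coordinate of $w_J$ from above by a function of $w'$. So, up to a null set,

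$$E=\{w'\in\Pi,\ w_J\le t(w')\}$$

for some set $\Pi$ and function $t$. Integrating over $w_J$ gives

$$\delta_z=\int_\Pi\psi_z(w',t(w'))\,dw',\qquad \psi_z=\Big(\prod_{j\notin J}\partial_j\Big)\phi_z,\qquad |\psi_z|\le Ch^m.$$

If $m=d$, the integral over $w'$ is evaluation at a single point.

Let $\Pi_1$ consist of those $w'\in\Pi$ for which the valuation $(w',t(w'))$ lies in $Q_1$. The $\psi_z$ have disjoint supports in $Q_1$, so

$$\sum_z|\delta_z|\le Ch^m\operatorname{vol}(\Pi_1).$$

For $w'\in\Pi_1$ and $s\in[0,c_0]^J$, the valuation $(w',t(w')-s)$ lies in $Q_2$ and satisfies the inequalities defining $E$. Hence $\mu^0(E)\ge c_0^{m+1}\operatorname{vol}(\Pi_1)$. Finally, $|\delta_z|\le\|g^z-g^0\|_1\le Ch^d$. These three bounds prove (C.1).

**Step 4: testing.** Condition on the past and on the seller's randomization. Even if prices adapt within the stage, each of the $(d+1)^k$ choice sequences corresponds to a set $E$ as above.

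The Kullback–Leibler divergence between the stage's outcomes under $\mu^0$ and $\mu^z$ is at most

$$\sum_E\frac{\delta_z^2}{\mu^z(E)}\le2\sum_E\frac{\delta_z^2}{\mu^0(E)},$$

where null sets are omitted. By (C.1) and the chain rule, the laws of the whole history satisfy

$$\frac1K\sum_z\mathrm{KL}(\mathsf P^0\,\|\,\mathsf P^z)\le CNh^{2d+m}.$$

Take $h=(c/N)^{1/(2d+m)}$, with $c$ small enough that this is at most $1/8$. For large $N$ we also have $K\ge4$.

Let $\xi_z$ be the fraction of periods whose price lies in the cube of $z$. Since $\sum_z\xi_z\le1$, Pinsker's inequality gives

$$\frac1K\sum_z\mathsf E^z\xi_z\le\frac1K+\frac14\le\frac12.$$

For some $z$, the regret is therefore at least $T\kappa h^d/16$. Since $2d+m=3d+1-\bar k$, the theorem follows. □

## Appendix D. Proof of Theorem 3

**Step 1: discretization.** Put $\delta=1/N$ and $G=\lceil2\log_2N\rceil$. We use the discounting argument attributed to Nisan (see Chawla, Hartline, & Kleinberg, 2007).

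Given $p$, take a grid point $a$ with $\|a-(1-\delta)p\|_\infty\le\delta^2$. Suppose a customer chooses $j$ at $p$ and $l$ at $a$. Adding her two optimality inequalities gives $p_l-a_l\ge p_j-a_j$. Hence $p_l\ge p_j-2\delta$ and $a_l\ge p_j-4\delta$. The grid thus costs $O(1)$ over the horizon.

Steps 2–4 prove the following claim.

> For any nonempty subset $\mathcal A$ of the grid and any $\epsilon\in[1/N,1]$, there is a procedure posting only prices in $\mathcal A$ that, with probability at least $1-N^{-2}$, uses $\tilde O(\epsilon^{-2})$ stages and estimates $f$ on $\mathcal A$ within $H\epsilon$. Here $H=\tilde O(1)$ is known.

**Step 2: tests.** In each nonempty box, fix a minimizer and a maximizer of every $x_e$. Call these its *extreme prices*. If a customer makes the same choice at all extreme prices, she makes it throughout the box, because each pairwise comparison is monotone in $x_e$.

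A *record* consists of a box, one of its extreme prices, and an alternative. A *test* is a set of at most $k$ records. A customer *passes* it if she chooses each recorded alternative at the recorded price. One stage suffices to run a test.

The *parent* of a level-$l$ interval is the level-$(l-1)$ interval containing it. A test *locates* a box $B$ if the following holds for each pair $e=\{i,j\}$ of level at least $2$ in $B$: the test has records of $i$ and of $j$ whose prices both have $x_e$ in the parent of $B$'s interval.

A test is *proper* if it locates all its own boxes. The *successors* of a test are the proper tests all of whose boxes it locates.

Suppose $v$ passes a test that locates $B$. By (2), $x_e(v)$ lies in each of those parent intervals. For a given $v$, this leaves at most two intervals per pair and level. Put

$$Q_0=(d+1)(2L+2)^{d(d+1)/2},\qquad Q=\big(1+d(d+1)^2Q_0\big)^k=\tilde O(1).$$

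At most $Q$ tests can be formed from $Q_0$ boxes. We obtain:

**(i)** Each customer passes at most $Q$ proper tests. A test passed by some customer has at most $Q$ successors.

In (3), let $b(\ell)$ be the first extreme price of $B_\ell(a)$. Then $f(a)$ is a combination, with coefficients in $[-1,1]$, of the passing probabilities of at most $S(d+1)!$ tests, one for each ladder and permutation. Call these *target tests*. They are proper, because all their prices lie in $B_{\ell^0}(a)$.

**Step 3: target tests can be reached.** For a target test $\tau$, let $\mathcal F(\tau)$ be the set of proper tests each of whose boxes contains a price of $\tau$. Then $|\mathcal F(\tau)|\le Q$. We prove:

**(ii)** If $v$ passes $\tau$, there is a path of successors in $\mathcal F(\tau)$ from the empty test to $\tau$, and $v$ passes every test on it.

Let $I$ be the set of alternatives recorded in $\tau$, and $b^j$ the price recorded with $j\in I$. Take nested boxes $B^0\supseteq\dots\supseteq B^h=B_{\ell^0}(a)$, starting at level zero and raising one level by one at each step. They contain every $b^j$, and have positive levels only on pairs within $I$.

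In rounds $t=0,\dots,h$, perform the following search for each $j\in I$ in turn. Start with the box $B'=B^t$ and an empty *working group* of records.

- If $v$ makes two different choices $l,l'$ at extreme prices of $B'$, put these two records in the group, replacing its earlier records of $l$ and $l'$. Then raise the level of $\{l,l'\}$ in $B'$ by one, keep the half containing $b^j$, and repeat. That level was below $L$, since both alternatives were chosen in $B'$.
- Otherwise her choice is constant on $B'$, and so equals $j$. Put a record of $j$ from $B'$ in the group, replacing any earlier one. The group becomes the *stored group* of $j$, replacing the previous one, and the search ends.

Each search terminates because levels increase. The current test is the union of the working group and the stored groups. It has at most $(d+2)(d+1)$ records, it is passed by $v$, and each of its boxes contains a price of $\tau$.

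We check that the current test always locates $B'$ and all its own boxes. During round $t\ge1$, the stored groups contain a record of every $j\in I$ with price in $B^{t-1}$. So $B^{t-1}$ and $B^t$ are located. The box $B^0$ is located trivially.

Any box in question arose in a search started from one of these. For each pair, its interval is either unchanged from the starting box or was produced by a halving in that search. At that halving, both alternatives were recorded at prices in the parent interval. Later replacements in the same group come from smaller boxes, so this property persists.

Each current test is therefore proper and is a successor of the previous one. After round $h$, the stored prices lie in $B_{\ell^0}(a)$, so $\tau$ is a successor of the current test. This proves (ii).

**Step 4: estimation.** Begin a list with the empty test. Run each listed test on $\lceil C\epsilon^{-1}\log N\rceil$ fresh customers. If its passing frequency $\hat\pi$ is at least $\epsilon$, call it *heavy* and add its unlisted successors to the list.

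There are $N^{O(1)}$ tests in all. By Bernstein's inequality, with probability at least $1-N^{-2}/2$, every listed test satisfies

$$|\hat\pi-\pi|\le(\pi+\epsilon)/4,$$

where $\pi$ is its passing probability. On this event, heavy tests have $\hat\pi/2\le\pi\le2\hat\pi$, and the other listed tests have $\pi\le2\epsilon$.

By (i), the passing probabilities of proper tests sum to at most $Q$. So at most $2Q/\epsilon$ tests are heavy, and at most $1+2Q^2/\epsilon$ are listed.

Next, run each heavy test on $\lceil C\hat\pi\epsilon^{-2}\log N\rceil$ fresh customers. This estimates all their probabilities within $\epsilon$, except with probability $N^{-2}/2$. The total number of stages is $\tilde O(\epsilon^{-2})$.

Estimate every other target test $\tau$ by zero. By (ii), a customer who passes $\tau$ also passes the first non-heavy test on her path. That test is listed and belongs to $\mathcal F(\tau)$. Hence $\pi(\tau)\le2Q\epsilon$. The claim follows with $H=2QS(d+1)!$.

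**Step 5: elimination.** Start with the whole grid. In phase $s=1,\dots,\lceil\frac12\log_2N\rceil$, apply the claim with $\epsilon=2^{-s}$ and retain the prices whose estimates are within $2H\epsilon$ of the largest. Afterwards, post any surviving price.

If all phases succeed, the best grid price survives, and every survivor of phase $s$ loses at most $4H2^{-s}$ per period against it. Phase $s$ then costs $\tilde O(2^s)$, and the remaining periods cost $\tilde O(\sqrt N)$. Ending the horizon early can only reduce these costs. Failures contribute $O(1)$ in expectation. This proves the theorem.

For bundle valuations, treat each nonempty bundle as a product. Rescale money by a power of two so that bundle prices lie in $[0,1]$, and start from the bundle prices induced by the grid of item prices. Step 1 holds with an extra factor $d$. Steps 2–5 apply to any subset of a grid, so they are unchanged. □

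## Appendix E. Proof of Theorem 4

**Lower bound.** Bound (C.1) holds for arbitrary experimental prices. Repeat Step 4 of Appendix C with $\xi_z$ the indicator that $\hat p$ lies in the cube of $z$. The error is at least $\kappa h^d/16$.

**Upper bound.** We use a sparse-grid expansion, as in multi-index Monte Carlo (Haji-Ali, Nobile, & Tempone, 2016).

Fix a product $i$ and $a\in[0,1]^d$. For $j\ne i$, put $w_j=v_i-v_j$. Let $t_j^l$ be $a_i-a_j$ rounded to a multiple of $2^{-l}$, upward for $j=0$ and downward otherwise. Define

$$\chi_j^0=\mathbf 1\{w_j>t_j^0\},\qquad \chi_j^l=\mathbf 1\{w_j>t_j^l\}-\mathbf 1\{w_j>t_j^{l-1}\}\quad(l\ge1).$$

Telescoping gives

$$D_i(a)=\sum_{\ell\in\mathbb N_0^d}\mathsf E\prod_{j\ne i}\chi_j^{\ell_j}.$$

By A1, the term indexed by $\ell$ is at most $\rho2^{-|\ell|}$ in absolute value. Dropping the terms with $2^{|\ell|}>1/\epsilon$ thus costs $\tilde O(\epsilon)$.

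For a retained $\ell$, let $J$ index its $k-1$ largest entries. Expand the factors outside $J$ into one-sided indicators. This gives at most $2^d$ signed probabilities of events

$$\{w_j>s_j\text{ for all }j\ne i\}\cap\{w_j\le s_j'\text{ for all }j\in J\text{ with }\ell_j\ge1\}.$$

Each event has probability at most $\rho2^{-|\ell_J|}$.

Such an event can be observed with $k$ prices. Post the price with differences $p_i-p_j=s_j$. Then, for each upper constraint, post the price with $s_j$ replaced by $s_j'$. The event occurs when $i$ is chosen at the first price and at none of the others. Our rounding directions keep all these prices in $[0,2]^d$.

Since $2^{-|\ell_J|}\ge\epsilon$, Bernstein's inequality shows that $\tilde O(2^{-|\ell_J|}\epsilon^{-2})$ customers per event give accuracy $\epsilon$ for all events, with probability at least $1-\epsilon$.

As $a$ varies, only $O(2^{|\ell|})$ events arise for each $\ell$. Also $|\ell|-|\ell_J|\le|\ell|(d+1-k)/d$. In total, $\tilde O(\epsilon^{-2-(d+1-k)/d})$ customers estimate $f$ uniformly within $\tilde O(\epsilon)$. Recommending an $\epsilon$-maximizer of the estimate gives the stated rate. □

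## Appendix F. Proof of Proposition 2

**(a)** We use the restarting argument of Besbes, Gur, and Zeevi (2015). Restart $\Psi^{\mathrm{Sp}}$ every $H=\lceil(N/V)^{2/3}\rceil$ stages. In a block with variation $V'$, the price optimal for its first stage loses at most $2V'$ per period. By Theorem 1, the dynamic regret is $\tilde O(N/\sqrt H+HV)$.

**(b)** We use the Lagrangian reduction of Immorlica, Sankararaman, Schapire, and Slivkins (2022). Stop selling before a stage if some resource has fewer than $k$ units left. Let $\nu\le N$ be the number of stages played. Let $r_n$ and $y_n$ be the average revenue and resource use per period in stage $n$.

Choose $\lambda_n$ in $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1/\beta\}$ by projected gradient ascent on the payoffs $\lambda\cdot(y_n-\beta\mathbf 1)$, with step size $N^{-1/2}$. On every initial segment, its regret against each fixed $\lambda\in\Lambda$ is $O(\sqrt N)$ (Zinkevich, 2003).

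If $\nu<N$, compare with the vector placing weight $1/\beta$ on a nearly exhausted resource. Otherwise compare with zero. In both cases,

$$\sum_{n\le\nu}\lambda_n\cdot(y_n-\beta\mathbf 1)\ge N-\nu-O(\sqrt N).$$

Set prices by $\Psi^{\mathrm{Sp}}$ with $c_{n,i}(a)=\beta(a_i-\lambda_n\cdot A_i)\mathbf 1\{n\le\nu\}$. These coefficients lie in $[-1,1]$ and are known before stage $n$. Average (B.1) over a feasible $\pi$ rounded to the grid, and take the supremum over $\pi$:

$$\mathsf E\sum_{n\le\nu}(r_n-\lambda_n\cdot y_n)\ge\mathsf E\sum_{n\le\nu}(\mathrm{OPT}-\beta\|\lambda_n\|_1)-\tilde O(\sqrt N).$$

Add the two inequalities and use $\mathrm{OPT}\le1$. This gives $\mathsf E\sum_{n\le\nu}r_n\ge N\cdot\mathrm{OPT}-\tilde O(\sqrt N)$. Multiplying by $k$ completes the proof. □
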